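# Undiscounted Generalized Linear Complementarity Problems: Completeness for Sparse Tarski Fixed Points and a Conditional Superpolynomial Lower Bound

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Svensson and Vorobyov introduced the D-matrix Generalized Linear Complementarity Problem (GLCP), whose matrices are nonnegative, bipartite, and strictly row diagonally dominant (*discounted*). It is now known to be solvable in polynomial time. We study the *undiscounted* GLCP, in which the dominance requirement is dropped. Every instance still has a solution.

We prove that this explicit linear problem is polynomial time Turing equivalent to the *sparse Tarski problem*: find a fixed point of a monotone map, given by arbitrary Boolean circuits, in which every coordinate depends on at most logarithmically many coordinates.

Assuming indistinguishability obfuscation, one-way permutations, and the randomized Exponential Time Hypothesis, we deduce that the undiscounted GLCP has *no polynomial time algorithm*. This holds for uniquely solvable instances with 0/1 matrices, and also for uniquely solvable instances that violate dominance by an exponentially small amount. If the two primitives are subexponentially secure, inputs of length $L$ require time $L^{\Omega(\log L)}$. A known algorithm for Tarski fixed points gives the upper bound $L^{O(\log^2 L)}$.

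## 1 Introduction

Much of the theory of the *Linear Complementarity Problem* [10] asks which properties of a matrix make the problem tractable. For the *Generalized* LCP (GLCP) of Cottle and Dantzig [9], Svensson and Vorobyov [20] singled out the class of *D-matrices*, defined by two properties. The first is a sign pattern: the matrix is nonnegative and bipartite, with one side for each of two players. The second is *discountedness*: the off-diagonal entries of every row sum to less than its diagonal entry. They gave a subexponential algorithm for this class and showed that it captures simple stochastic games [8]. They also asked whether their monotonicity argument survives without discountedness, and how far the restrictions on D-matrices can be relaxed.

The two properties play different roles. The sign pattern makes the underlying map *monotone*, and discountedness makes it a *contraction*. Fixed points of maximum norm contractions can now be approximated in polynomial time [16], which settles the D-matrix GLCP. This leaves the question whether the sign pattern alone suffices.

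In this paper we show that it does not, under standard assumptions. Call a GLCP *undiscounted* if its matrix has the sign pattern of a D-matrix.

1. Unconditionally, the undiscounted GLCP is polynomial time Turing equivalent to finding fixed points of monotone maps of logarithmic fan-in given by Boolean circuits (Theorem 8.1).
2. Assuming indistinguishability obfuscation, one-way permutations, and the randomized Exponential Time Hypothesis, it has no polynomial time algorithm, even on instances with exactly one solution (Theorem 10.1). The matrix may be required to have entries 0 and 1. Alternatively, its off-diagonal row sums may be required to be at most $1+2^{-k}$, where $k$ is the number of blocks. With subexponential security the lower bound becomes $L^{\Omega(\log L)}$.

The algorithm of [22] solves the problem in quasipolynomial time. Under the stronger assumptions, therefore, a problem specified by just a 0/1 matrix and an integer vector has quasipolynomial complexity, both from above and from below.

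The closest earlier work is by Batziou, Fearnley, Hollender, and Savani [3], who rule out polynomial time algorithms for the general Tarski problem [11] under cryptographic assumptions. There the map is an arbitrary program that happens to be monotone, and it may negate and subtract freely. An undiscounted GLCP offers only minima, maxima, constants, and nonnegative linear combinations, so *every intermediate quantity* must be monotone. Its variables are also real, so a simulation must control fractional solutions. Our main contribution is a compiler that overcomes both obstacles (Sections 6–8). Its core is that every nondecreasing function of one integer with a small Boolean circuit has a small circuit over $\min$, $\max$, $+$, and constants.

Several ideas are borrowed. Lemma 6.1 is in the spirit of the simulations of slice functions by Berkowitz [4] and Rosenbloom [17]. The halving step in Theorem 8.1 follows [11]. The recursion in Section 9, with two outer coordinates and paired copies of an inner instance, is of the kind used in [3]. We prove a version with bounded fan-in and a unique fixed point, and claim no novelty for the hardness of the Tarski problem itself. The cryptographic argument in Section 10 adapts that of Bitansky, Paneth, and Rosen [5], which uses the punctured programs of Sahai and Waters [18].

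**Outline.** Sections 2–4 define undiscounted GLCPs and reduce them to the Tarski problem. Section 5 introduces a language of equations for building GLCPs. Sections 6–8 develop the compiler and prove completeness. Sections 9 and 10 prove the lower bound, and Section 11 applies it to games.

## 2 Generalized Linear Complementarity Problem

A *vertical block matrix* $N$ has $k$ columns, and its rows are divided into $k$ nonempty blocks. We write $N^i_j$ for row $j$ of block $i$, and index the vectors $q$ and $w$ in the same way.

**Definition 2.1 (GLCP)**

**Given:** a rational vertical block matrix $N$ and a rational vector $q$.

**Find:** vectors $z$ and $w$ such that

$$w=q+Nz,\qquad z\ge 0,\quad w\ge 0,\qquad z_i\prod_j w^i_j=0\quad (i=1,\dots,k).\tag{1}$$

The length of the binary encoding of $(N,q)$ is denoted by $L$. □

## 3 Undiscounted Matrices and GLCPs

**Definition 3.1 (Undiscounted Matrix)** A vertical block matrix is *undiscounted* if the indices $1,\dots,k$ can be divided between two players, Max and Min, so that:

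1. all entries are nonnegative;
2. every row of block $i$ has a 1 in column $i$, called its diagonal entry;
3. all other nonzero entries of block $i$ lie in columns of the player who does not own $i$.

A GLCP with such a matrix is an *undiscounted GLCP*, or *UGLCP*. □

The D-matrices of [20] are the undiscounted matrices whose off-diagonal row sums are all below 1. Our reductions can produce either of the following two subclasses.

**Definition 3.2** A UGLCP is:

1. *simple* if its matrix has entries in $\{0,1\}$, at most two rows in each block, and at most two off-diagonal ones in each row;
2. *almost discounted* if all its off-diagonal row sums are at most $1+2^{-k}$. □

**Notational Conventions.** We write $[R]=\{0,\dots,R-1\}$, and $\chi(E)\in\{0,1\}$ for the truth value of $E$. For $c\le c'$, put $\langle y\rangle_c^{c'}=\max(c,\min(c',y))$. Inequalities, floors, and ceilings of vectors are taken coordinatewise. *Monotone* means nondecreasing. Logarithms are binary. The size of a Boolean circuit includes its inputs and outputs. We repeatedly use Tarski's theorem [21]: a monotone self-map of a closed bounded box, real or integer, has a fixed point. □

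## 4 Undiscounted GLCPs are Sparse Tarski Problems

**Definition 4.1 (Tarski Problem of Fan-in $r$)**

**Given:** a map $f:[R]^d\to[R]^d$, where $R=2^\ell\ge2$, promised to be monotone. Each $f_i$ is given by a list of at most $r$ coordinates and a Boolean circuit computing $f_i$ from them.

**Find:** a point $x$ with $f(x)=x$.

The *sparse* Tarski problem is the case $r\le\log s$, where $s$ is the input length. □

The first direction of the equivalence is routine.

**Theorem 4.2** *Every UGLCP has a solution. One can be found in polynomial time with a single call to the Tarski problem of fan-in 2.*

**Proof.** Let $U^i_j$ be $N^i_j$ with its diagonal entry replaced by 0, and put

$$\Psi_i(z)=\max\bigl(0,\ \max_j(-q^i_j-U^i_jz)\bigr).$$

With $w=q+Nz$ we have $z_i-\Psi_i(z)=\min(z_i,\min_j w^i_j)$. Thus the solutions of (1) are the fixed points of $\Psi$.

An approximate fixed point suffices. Suppose $\|\Psi(z)-z\|_\infty\le\theta$, and select in every block a variable attaining the above minimum. Consider the linear program that minimizes $\theta'\ge0$ subject to $w=q+Nz$, all entries of $z,w$ being at least $-\theta'$, and the selected ones being at most $\theta'$. Its optimum is at most $\theta$. By the standard bounds [19], the optimum is either 0 or at least $2^{-p(L)}$, for a fixed polynomial $p$. So if $\theta<2^{-p(L)}$, an optimal solution satisfies (1).

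Choose an integer $Q\ge\max(1,\|q\|_\infty)$. Substitute $x_i=z_i$ for Max and $x_i=Q-z_i$ for Min. Then $\Psi$ becomes a self-map $F$ of $[0,Q]^k$. Each $F_i$ is a maximum or a minimum of affine functions with nonnegative coefficients.

Evaluate each affine function one term at a time, and each maximum or minimum one argument at a time. Introduce a coordinate for every intermediate result. Round every result down to a multiple of $\delta=2^{-b}$ and truncate it to $[-Q',Q'-\delta]$. Here $Q'$ is a power of two that exceeds, by at least $k+2$, both $Q$ and the absolute value of every exact partial sum on $[0,Q]^k$. Truncate the final results, which are the new values of the $x_i$, to $[0,Q]$.

This is a monotone map of fan-in 2 on a grid. At a fixed point we have $x\in[0,Q]^k$, the truncations involving $Q'$ are inactive, and $\|F(x)-x\|_\infty\le(k+1)\delta$. A polynomially large $b$ finishes the proof. □

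**Remark.** The algorithm of [22] finds a Tarski fixed point on $[R]^d$ in $(\log R)^{O(\log^2 d)}$ steps. Hence the UGLCP is solvable in time $L^{O(\log^2L)}$. For a D-matrix, $\Psi$ contracts the maximum norm by a factor $1-2^{-\mathrm{poly}(L)}$. By [16, Theorem 8] (see also [2]), its fixed point can be approximated to polynomially many bits in polynomial time. The linear program above then gives the exact solution. Neither of these two results is used in our proofs. □

## 5 Min-Max-Plus Systems are Undiscounted GLCPs

**Definition 5.1 (System)** A *system* has finitely many real variables, some of which are *inputs*. Every other variable $x$ has one equation, of one of the forms

$$x=c,\qquad x=\min(y,y'),\qquad x=\max(y,y'),\qquad x=y+y',\qquad x=\langle y\rangle_c^{c'}.$$

Here $y,y'$ are variables and $c,c'$ are integers written in binary. A variable of the last kind is a *guard*, with range $[c,c']$. Every cycle of dependencies between variables must contain a guard. The *size* of a system is the length of its encoding. □

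Fix input values $\xi$, and guard values $g$ within their ranges. All other variables can then be evaluated in topological order, and they are monotone functions of $(g,\xi)$. Evaluating the right-hand sides of the guard equations gives new guard values $H(g,\xi)$. The map $H$ is monotone, and the solutions for input $\xi$ correspond to the fixed points of $H(\cdot,\xi)$.

**Lemma 5.2** *A system without inputs can be transformed in polynomial time into a simple UGLCP, and also into an almost discounted UGLCP. In both cases the solutions correspond bijectively, and the values of the system are recovered in polynomial time.*

**Proof.** By introducing copies $\max(y,y)$, we may assume that the two arguments of every sum are different variables. Evaluate the system at the lowest and at the highest guard values. This gives a power of two $W$ that bounds the absolute values of all variables whenever the guards are within their ranges. Each sum at most doubles the bound, so $W$ has polynomially many bits.

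Replace every equation $x=e$ by $x=\langle e\rangle_{-W}^{W}$. This does not change the solutions. Indeed, the guards still lie in their ranges, and then, in topological order, no new truncation is active.

Give the original variables to Min, and split the equations using new variables $\hat x,\check x$ of Max:

- for a constant, a maximum, or a sum $e$: $\ \hat x=\max(-W,e)$ and $x=\min(W,\hat x)$;
- for a minimum: $\ \hat x=\max(-W,y)$, $\check x=\max(-W,y')$, and $x=\min(W,\hat x,\check x)$;
- for a guard: $\ \hat x=\max(-W,c,y)$ and $x=\min(W,c',\hat x)$.

As in [20, Section 13], write each Max variable as $z_i-W$ and each Min variable as $W-z_i$. Apart from $\mp W$, each maximum or minimum has at most two arguments. Each argument is an affine function of the opponent's variables, with constant term $c$ and coefficients $\alpha_j\ge0$. Its slack is

$$w=z_i+\sum_j\alpha_jz_j-\Bigl(1+\sum_j\alpha_j\Bigr)W\mp c,$$

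with the upper sign for Max. The equation says exactly that $z_i$ and these slacks are nonnegative and that one of them is zero. The result is a simple UGLCP.

For the second version, let $\varepsilon=2^{-k}$, where $k$ is the number of blocks just obtained. In each truncated sum equation replace $y+y'$ by $(1-\varepsilon)x+\varepsilon y+\varepsilon y'$. Put $\Delta=y+y'-x$. A point $x\in[-W,W]$ satisfies $x=\langle x+\varepsilon\Delta\rangle_{-W}^W$ exactly when $\Delta=0$, or $\Delta>0$ and $x=W$, or $\Delta<0$ and $x=-W$. This condition is the same as for $\varepsilon=1$. So the solutions are unchanged, and all off-diagonal row sums are at most $1+\varepsilon$. □

**Definition 5.3** Let $\varphi$ be an integer-valued function on an integer box $D$. A system with a designated output variable *computes* $\varphi$ if, for every input $\xi\in D$, it has exactly one real solution, and the output in this solution is $\varphi(\xi)$. □

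Such systems can be composed without feedback, as long as the values passed lie in the appropriate domains. With feedback, a subsystem may receive a fractional input. The next lemma controls this case.

**Lemma 5.4 (Sandwich)** *Let a system compute $\varphi$ on $D$, and let $\xi$ be a real point in the convex hull of $D$. In every solution for input $\xi$, the output lies between $\varphi(\lfloor\xi\rfloor)$ and $\varphi(\lceil\xi\rceil)$.*

**Proof.** Let $g=H(g,\xi)$. Then $H(g,\lfloor\xi\rfloor)\le g$, so $H(\cdot,\lfloor\xi\rfloor)$ maps the box of guard values below $g$ into itself. It therefore has a fixed point $g'\le g$. This is the unique solution for input $\lfloor\xi\rfloor$, and its output is $\varphi(\lfloor\xi\rfloor)$. The output is monotone in the guards and inputs, which gives the lower bound. The upper bound is symmetric. □

## 6 One Argument: Negation is Unnecessary

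A system cannot compute an arbitrary predicate $\beta(u)$, because the predicate need not be monotone. However, $u+\beta(u)$ is always monotone on the integers.

**Lemma 6.1** *From a Boolean circuit for $\beta:[2^\ell]\to\{0,1\}$, where $\ell\ge1$, one can construct in polynomial time an acyclic system computing $u+\beta(u)$.*

**Proof.** Call a function $g:[2^\ell]\to\mathbb Z+\frac12$ *available* if two variables of the system carry the values

$$u+\tfrac12+g(u)\qquad\text{and}\qquad u+\tfrac12-g(u).$$

The following operations preserve availability, at the cost of $O(1)$ equations each.

- For $-g$, exchange the two variables.
- For $g+c$ with $c$ an integer, add $c$ to the first variable and $-c$ to the second.
- For $\max(g,g')$, take the maximum of the first variables and the minimum of the second variables.

Hence minima and absolute values also preserve availability. The constants $\pm\frac12$ are available through the pair $u+1,\ u$.

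The function $g_\ell(u)=u-2^{\ell-1}+\frac12$ is available through the pair $u+u+1-2^{\ell-1},\ 2^{\ell-1}$. Define

$$g_{i-1}=|g_i|-2^{i-2}\qquad(i=\ell,\dots,2).$$

By induction, each $g_i$ is available and satisfies $0<|g_i|<2^{i-1}$. In particular, $g_1=\pm\frac12$. The identity $g_i=\operatorname{sgn}(g_i)\,(g_{i-1}+2^{i-2})$ shows that a Boolean circuit of size $O(\ell^2)$ recovers the binary digits of $u$ from the signs of $g_1,\dots,g_\ell$.

Represent true by $\frac12$ and false by $-\frac12$. The signs are available as $\max(-\frac12,\min(\frac12,g_i))$. The gates AND, OR, and NOT are $\min$, $\max$, and negation. Simulating the recovery circuit and then the circuit for $\beta$ makes $\beta-\frac12$ available. Its first variable carries $u+\beta(u)$. □

This computation leaves a copy of $u$ in the output. If the function to be computed is monotone, the copy can be removed one bit at a time.

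**Theorem 6.2 (One Argument)** *From a Boolean circuit for a monotone function $\varphi:[R]\to[R]$, where $R=2^\ell\ge2$, one can construct in polynomial time an acyclic system computing $\varphi$.*

**Proof.** We use two auxiliary constructions.

*Appending.* For any $h:[R]\to[R]$ given by a circuit, we can compute $Ru+h(u)$. Start with $u$, and repeat $\ell$ times: double the current value, then use Lemma 6.1 to add the next bit of $h(u)$, most significant bit first. This bit is a predicate of the current value, whose leading bits are those of $u$.

*Rounding.* We can compute $\rho_i(u)=2^i\lfloor u/2^i\rfloor$ for $0\le i\le\ell$. Lemma 6.1 gives a system for $v\mapsto v-1+\chi(v\text{ is even})$. Multiplying the input and all constants of a system by $2^i$ multiplies all its values by $2^i$. The system scaled in this way maps $\rho_i(u)$ to $\rho_{i+1}(u)$.

Now define

$$F_i(u)=R\rho_i(u)+\varphi(u),\qquad G_i(u)=R\rho_{i+1}(u)+\varphi\bigl(\rho_{i+1}(u)+2^i\bigr),$$

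where $0\le i\le\ell$ for $F_i$ and $0\le i<\ell$ for $G_i$. Appending gives $F_0$, and rounding followed by appending gives each $G_i$. We claim that

$$F_{i+1}=\max\bigl(F_i-2^iR,\ \min(F_i,G_i)\bigr).\tag{2}$$

Suppose bit $i$ of $u$ is 0. Then $F_{i+1}=F_i$ and $u<\rho_{i+1}(u)+2^i$. Monotonicity of $\varphi$ gives $F_i\le G_i$, so the right-hand side of (2) is $F_i$.

Suppose bit $i$ of $u$ is 1. Then $F_{i+1}=F_i-2^iR$ and $u\ge\rho_{i+1}(u)+2^i$. Monotonicity gives $F_{i+1}\ge G_i$, so the right-hand side is $F_i-2^iR$.

This proves (2). Since $\rho_\ell=0$, we reach $F_\ell=\varphi$ after $\ell$ steps. □

In particular, systems can perform integer division by powers of two on any bounded range of nonnegative integers.

## 7 Several Arguments: Feedback Replaces Search

The next lemma recovers a number from two comparisons with it. It uses only one copy of each comparison, however many bits the number has.

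**Lemma 7.1 (Search)** *Let $U\ge1$ and $K\ge2$ be powers of two. Let $\tau(u,x)\in[K]$ be defined for $u\in[U]$ and $x$ in an integer box. Suppose that two systems compute*

$$P_\le(v,x)=v+\chi\bigl(t\le\tau(u,x)\bigr),\qquad P_<(v,x)=v+\chi\bigl(t<\tau(u,x)\bigr),$$

*where $v=uK+t$ and $t\in[K]$. Then one copy of each, with $O(\log K)$ further equations, computes $uK+\tau(u,x)$.*

**Proof.** Compute $u^-=uK$ by doubling, and put $u^+=u^-+K-1$. Introduce two guards $a,b$ with range $[0,UK-1]$, whose arguments are given by

$$a=\max\bigl(u^-,\min(u^+,\,P_<(b,x))\bigr),\qquad b=\max\bigl(u^-,\min(u^+,\,P_\le(a,x)-1)\bigr).$$

Here $P_<(b,x)$ and $P_\le(a,x)$ stand for the outputs of the two copies. Every new cycle contains a guard.

Fix integer inputs $u,x$, and put $\theta=uK+\tau(u,x)$. On the integers of $[u^-,u^+]$ consider the monotone self-maps

$$\operatorname{down}(v)=v-\chi(v>\theta),\qquad \operatorname{up}(v)=v+\chi(v<\theta).$$

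They coincide there with $P_\le-1$ and $P_<$. In any solution we have $a,b\in[u^-,u^+]$. By Lemma 5.4 the truncations are inactive, and

$$\operatorname{down}\lfloor a\rfloor\le b\le\operatorname{down}\lceil a\rceil,\qquad \operatorname{up}\lfloor b\rfloor\le a\le\operatorname{up}\lceil b\rceil.$$

The bounds on $b$ are integers, so

$$\operatorname{up}(\operatorname{down}\lfloor a\rfloor)\le a\le\operatorname{up}(\operatorname{down}\lceil a\rceil).$$

If $a>\theta$, the right-hand side is $\lceil a\rceil-1<a$. If $a<\theta$, the left-hand side is $\lfloor a\rfloor+1>a$. Therefore $a=\theta$, and then $b=\theta$. Both copies now have integer inputs, so their variables are uniquely determined. Conversely, these values form a solution. □

**Theorem 7.2 (Several Arguments)** *From a Boolean circuit of size $s$ for a monotone function $\varphi:[R]^r\to[R]$, where $R=2^\ell\ge2$, one can construct in time $2^r\mathrm{poly}(s)$ a system computing $\varphi$.*

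**Proof.** We first show, by induction on $r$, how to compute $u+\beta(u,x_1,\dots,x_r)$. Here $\beta$ is any predicate given by a circuit that is monotone in $x\in[R]^r$ and arbitrary in $u$. The case $r=0$ is Lemma 6.1.

For $r\ge1$, put $x'=(x_1,\dots,x_{r-1})$, $K=2R$, and

$$\tau(u,x')=\bigl|\{y\in[R]:\beta(u,x',y)=1\}\bigr|.$$

By monotonicity in the last argument,

$$\chi\bigl(t\le\tau(u,x')\bigr)=\begin{cases}1,&t=0,\\ \beta(u,x',R-t),&1\le t\le R,\\ 0,&t>R.\end{cases}$$

Replacing $t$ by $t+1$ gives $\chi(t<\tau(u,x'))$. Both are predicates of $v=uK+t$ and $x'$, and both are monotone in $x'$. The inductive hypothesis and Lemma 7.1 yield a system computing $uK+\tau(u,x')$.

Now $\beta(u,x)=1$ exactly when $\tau(u,x')+x_r\ge R$. Since $0\le\tau(u,x')+x_r<2R$, it follows that

$$u+\beta(u,x)=\left\lfloor\frac{uK+\tau(u,x')+x_r+R}{K}\right\rfloor .$$

Theorem 6.2 supplies the division.

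Each step of the induction makes two recursive calls. Each new predicate uses one copy of the previous circuit and $\mathrm{poly}(\ell)$ further gates, and its first argument has $\ell+1$ more bits. So there are $O(2^r)$ calls, each of cost $\mathrm{poly}(s)$.

Finally, the predicates $\chi(t\le\varphi(x))$ and $\chi(t<\varphi(x))$ are monotone in $x$. Lemma 7.1 with $U=1$ and $K=R$ gives $\varphi$. □

## 8 Completeness: Sparse Tarski Problems are Undiscounted GLCPs

**Theorem 8.1 (Completeness)** *Let $f:[R]^d\to[R]^d$ be a Tarski instance of fan-in $r$ and length $s$.*

1. *A fixed point of $f$ can be found in time $\mathrm{poly}(2^rs)$ with at most $d\log R+1$ calls to the UGLCP.*
2. *If $f$ has exactly one fixed point, then one call suffices, and the UGLCP instance has exactly one solution.*

*The instances can be taken all simple, or all almost discounted. Consequently, the UGLCP, these two subclasses, and the sparse Tarski problem are polynomial time Turing equivalent.*

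**Proof.** Maintain an integer box $[x^-,x^+]$ that $f$ maps into itself, starting with $[R]^d$. Theorem 7.2 gives a system for every $f_i$. Close the loops: let $x_i$ be a guard with range $[x^-_i,x^+_i]$, applied to the output of the system for $f_i$, and feed these guards to the inputs. Solve the resulting system through Lemma 5.2.

By Lemma 5.4, the vector of outputs in any solution lies between $f(\lfloor x\rfloor)$ and $f(\lceil x\rceil)$. Both points are in the box, so the new guards do not truncate, and

$$f(\lfloor x\rfloor)\le x\le f(\lceil x\rceil).$$

If $x$ is integral, it is a fixed point of $f$.

Otherwise, integrality of $f$ gives $f(\lfloor x\rfloor)\le\lfloor x\rfloor$ and $f(\lceil x\rceil)\ge\lceil x\rceil$. The boxes $[x^-,\lfloor x\rfloor]$ and $[\lceil x\rceil,x^+]$ are then disjoint, and $f$ maps each into itself. Continue with the one that has fewer integer points. The number of points is at least halved, which proves Claim 1.

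Each of the two boxes contains a fixed point of $f$. So if the fixed point is unique, then in every solution $x$ is integral and equals that point. The remaining variables are unique by Definition 5.3. This proves Claim 2.

The equivalence follows from Claim 1 and Theorem 4.2. □

## 9 Verifiable Lines Yield Tarski Problems of Fan-in Three

The following problem is a time-indexed variant of Unique End of Potential Line [12].

**Definition 9.1 (Line Problem)**

**Given:** an integer $T\ge2$, a state $\sigma_0\in\{0,1\}^n$, and Boolean circuits $S(t,\sigma)\in\{0,1\}^n$ and $V(t,\sigma)\in\{0,1\}$ for $0\le t\le T$, with $V(0,\sigma_0)=1$. A state $\sigma$ is *accepted at* $t$ if $V(t,\sigma)=1$.

**Find:** one of the following:

1. a *sink*: a state accepted at $T$;
2. a *break*: a state $\sigma$ accepted at some $t<T$ such that $S(t,\sigma)$ is not accepted at $t+1$;
3. a *collision*: two different states accepted at the same time.

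An instance is *clean* if it has no breaks and no collisions. □

In a clean instance exactly one state is accepted at every time. This is the Sink-of-Verifiable-Line problem of [1, 5]. Allowing collisions as answers also accommodates lines whose false states are merely hard to find, as in [7].

**Theorem 9.2** *A Line instance of length $s$ can be transformed in time $2^{O(\sqrt{\log T})}\mathrm{poly}(s)$ into a Tarski instance of fan-in 3. Every fixed point yields an answer within the same time bound. If the Line instance is clean, the fixed point is unique.*

**Proof.** Put $h=\lceil\sqrt{\log T}\rceil$, $B=2^h$, and $K=2^{nB}$. Extend the line to length $B^h\ge T$ by setting $S(t,\sigma)=\sigma$ and $V(t,\sigma)=V(T,\sigma)$ for $t\ge T$. This preserves cleanness, and an answer to the extended instance gives an answer to the original one.

A *word* is a sequence of $B$ states. We identify it with an integer in $[K]$, the first state being the most significant. The idea is that a node of level $j$ advances $B^j$ steps by searching for a word of $B$ equally spaced states.

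*The tree.* The root has level $h$ and sign $+$. Every node $\nu$ has two *registers* $a_\nu,b_\nu$, and the registers are the coordinates of the Tarski instance. At a node of level $j\ge2$, each register $X$ has two children $X^+,X^-$ of level $j-1$, with the indicated signs. There are fewer than $4^h$ nodes.

A register of level $j$ has range $[K^{h-j+1}]$. To obtain the common range $[K^h]$, truncate each register to its own range whenever it is read. The *context* $c_\nu$ is the value of the register whose child $\nu$ is. The context of the root is 0. At a node of sign $+$, the *code* of a word $\omega$ is $\omega$. At a node of sign $-$, it is $K-1-\omega$.

*Tasks.* For a node of level $j$, every possible context value determines a *task* $(t,\sigma)$, where $\sigma$ is accepted at $t$ and $t+B^j\le B^h$. The task of the root is $(0,\sigma_0)$. The other tasks are defined from the top down.

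Consider any register value $X=cK+y$ of a node of level $j$, with $y\in[K]$. Let $(t,\sigma)$ be the task for context $c$, and let $(\alpha_1,\dots,\alpha_B)$ be the word with code $y$. Put $\alpha_0=\sigma$ and $t_i=t+iB^{j-1}$. Call $X$ *complete* if every $\alpha_i$ is accepted at $t_i$. Let $i$ be the first index at which acceptance fails, or $i=B$ if $X$ is complete. The *subtask* of $X$ is $(t_{i-1},\alpha_{i-1})$. If $j\ge2$, this is the task of both children for context $X$.

Given a state $\sigma'$, called the *reply*, define the *verdict* $e(X,\sigma')$ as follows. It is 0 if $X$ is complete. Otherwise it is $\operatorname{sgn}(\sigma'-\alpha_i)$ multiplied by the sign of the node. Put $\beta(X,\sigma')=\chi(e\ge0)$ for the register $a_\nu$, and $\beta(X,\sigma')=\chi(e>0)$ for the register $b_\nu$.

*The map.* For a register $X$ of level 1, let

$$g_X=X+\beta\bigl(X,S(\text{subtask of }X)\bigr).$$

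For a register $X$ of higher level, write $p=a_{X^+}$ and $\bar p=a_{X^-}$, and let

$$g_X=\left\lfloor\frac{p+\beta\bigl(\lfloor p/K\rfloor,\ p\bmod 2^n\bigr)+\bar p+K}{2K}\right\rfloor.\tag{3}$$

Adding a bit to an integer is monotone, however the bit depends on that integer. So $g_X$ is monotone in both cases. The Tarski map updates all registers by

$$a_\nu\leftarrow\langle g_{b_\nu}\rangle_{c_\nu K}^{c_\nu K+K-1},\qquad b_\nu\leftarrow\langle g_{a_\nu}-1\rangle_{c_\nu K}^{c_\nu K+K-1}.\tag{4}$$

This map is monotone and has fan-in at most 3. A task is computed from the digits of the context with at most $hB$ evaluations of $V$. Hence every coordinate has a circuit of size $\mathrm{poly}(B,s)$, and the time bound follows.

*Fixed points.* Take a fixed point. By (4), both registers of every node $\nu$ have quotient $c_\nu$ on division by $K$. We process the nodes by increasing level and prove the following claim: either we find a break or a collision, or $a_\nu=b_\nu$ and this value is complete.

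First, for each register $X$ of $\nu$, we obtain a reply $\sigma'$ that is accepted at the corresponding time $t_i$ and satisfies $g_X=X+\beta(X,\sigma')$.

- At level 1, the reply is produced by $S$. It is accepted unless we have found a break.
- At a higher level, both children hold complete words for the same task, by induction. If the words differ, we have found a collision. Otherwise $p=XK+\omega'$ and $\bar p=XK+K-1-\omega'$ for a single word $\omega'$. Its last state $\sigma'=p\bmod2^n$ is accepted at $t_i$. The numerator in (3) equals $2KX+2K-1+\beta(X,\sigma')$, so $g_X=X+\beta(X,\sigma')$.

Associate a sequence with each of the two registers. It is the register's whole word if the register is complete, and $(\alpha_1,\dots,\alpha_{i-1},\sigma')$ otherwise. Both sequences consist of states accepted at $t_1,t_2,\dots$. If they disagree in a common position, we have found a collision. Otherwise choose a word extending both, and let $\theta$ be $c_\nu K$ plus its code.

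The verdict of each register $X$ now equals $\operatorname{sgn}(\theta-X)$. Indeed, a complete register equals $\theta$. For an incomplete register we have $\sigma'\ne\alpha_i$, since only $\sigma'$ is accepted. So its word first differs from the chosen word at position $i$, and its verdict is nonzero and has the stated sign.

Since $\theta$ lies between the truncation limits in (4), the fixed point equations become

$$a_\nu=b_\nu+\chi(b_\nu<\theta),\qquad b_\nu=a_\nu-\chi(a_\nu>\theta).$$

If $a_\nu>\theta$, they give $a_\nu=a_\nu-1$. If $a_\nu<\theta$, they give $a_\nu=a_\nu+1$. Hence $a_\nu=b_\nu=\theta$. Both verdicts are zero, so the value is complete. This proves the claim. At the root, the last state of a complete word is a sink.

If the instance is clean, every task has exactly one complete word. The claim then determines all registers from the root downward, so the fixed point is unique. □

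Theorems 8.1 and 9.2 have a consequence that needs no cryptographic assumption.

**Corollary 9.3** *If simple UGLCPs are solvable in polynomial time, then every Line instance of length $s$ is solvable in time $2^{O(\sqrt{\log T})}\mathrm{poly}(s)$.* □

## 10 The Conditional Lower Bound

We first state the assumptions. A primitive with security parameter $\lambda$ is *secure* if nonuniform circuits of size polynomial in $\lambda$ have advantage $\lambda^{-\omega(1)}$ against it. It is *subexponentially secure* if, for some $\delta\in(0,1]$ and all large $\lambda$, circuits of size $2^{\lambda^\delta}$ have advantage at most $2^{-\lambda^\delta}$.

An *indistinguishability obfuscator* $\mathcal O$ is a randomized polynomial time algorithm that maps a Boolean circuit to an equivalent circuit. The obfuscations of any two equivalent circuits of the same size, polynomial in $\lambda$, must be indistinguishable. See [15] for a construction.

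One-way permutations of $\{0,1\}^\lambda$ yield the following two primitives, with the same type of security [13, 6, 18].

- An *injective pseudorandom generator* $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$. Its value at a uniform point is indistinguishable from a uniform string.
- A *puncturable pseudorandom function* $F_\kappa:\{0,1\}^\lambda\to\{0,1\}^\lambda$. For every fixed point $t$ of the domain, one can derive a punctured key that evaluates $F_\kappa$ everywhere except at $t$. Given this key, $F_\kappa(t)$ is indistinguishable from a uniform string.

The *randomized Exponential Time Hypothesis* (cf. [14]) states that, for some $\varepsilon_0>0$, no bounded-error algorithm decides 3-SAT on $m$ variables in time $O(2^{\varepsilon_0m})$.

**Theorem 10.1 (Lower Bound)** *Assume the randomized Exponential Time Hypothesis. Consider randomized algorithms that find, with probability at least $2/3$, the solution of every simple UGLCP that has exactly one solution.*

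1. *If secure indistinguishability obfuscators and one-way permutations exist, no such algorithm runs in polynomial time.*
2. *If both exist with subexponential security, there is $\gamma>0$ such that no such algorithm runs in time $O(L^{\gamma\log L})$.*

*The same holds with "almost discounted" in place of "simple".*

**Proof.** We use such an algorithm to decide 3-SAT. Let $\Phi$ be a formula with $m$ variables and $O(m^3)$ clauses. Put $T=2^m$, and identify assignments with the elements of $[T]$. The parameter $\lambda>m$ is chosen below.

*The test.* Draw a key $\kappa$, and let $P(t,\sigma)$, for $0\le t\le T$, be the following circuit:

1. if $\sigma\ne F_\kappa(t)$, return $\bot$;
2. otherwise, if $t=T$ or $t$ satisfies $\Phi$, return $\top$;
3. otherwise, return $F_\kappa(t+1)$.

This circuit and its variants below are padded to a common size, polynomial in $\lambda$. Compute $\tilde P=\mathcal O(P)$ and $\sigma_0=F_\kappa(0)$. Let $V(t,\sigma)=\chi(\tilde P(t,\sigma)\ne\bot)$. Let $S(t,\sigma)$ be $\tilde P(t,\sigma)$ if this is a string, and $0^\lambda$ otherwise.

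Apply Theorem 9.2, and form the first UGLCP of Theorem 8.1. Its length satisfies

$$L\le 2^{c\sqrt m}\,\mathrm{poly}(\lambda)\tag{5}$$

for an absolute constant $c$, and the construction time obeys a bound of the same form. Run the algorithm, stopping it when its time bound expires. From its output read the last state $\sigma$ of the root register. Answer "unsatisfiable" if this is possible and $\tilde P(T,\sigma)\ne\bot$. Otherwise answer "satisfiable". After $(\sigma_0,\tilde P)$ has been generated, the test makes no further use of $\kappa$.

*Unsatisfiable formulas.* In this case the Line instance is clean. By Theorems 9.2 and 8.1, the UGLCP has exactly one solution, and this solution reveals the sink. The answer is correct with probability at least $2/3$.

*Satisfiable formulas.* Let $t^*<T$ satisfy $\Phi$. For $t^*\le j\le T$, let $P_j$ act as $P$, except that it returns $\bot$ whenever $t^*<t\le j$. Then $P_{t^*}=P$. If $P$ is replaced by $P_T$, the test never answers "unsatisfiable".

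We compare the test on $P_j$ with the test on $P_{j+1}$. At time $t=j$, the circuit $P_j$ returns only $\bot$ or $\top$. It therefore needs $F_\kappa(j+1)$ only for the equality test at time $j+1$.

Let $Q_y$ act as $P_j$, except that it holds the key punctured at $j+1$ and replaces this equality test by $G(\sigma)=y$. The punctured key also gives $\sigma_0$, because $j+1\ge1$. Make four changes in turn.

1. Replace $P_j$ by $Q_y$ with $y=G(F_\kappa(j+1))$. The circuits are equivalent because $G$ is injective, so the security of $\mathcal O$ applies.
2. Replace $F_\kappa(j+1)$ in the definition of $y$ by a uniform string. The security of the punctured key applies.
3. Replace $y$ by a uniform string of length $2\lambda$. The security of $G$ applies.
4. Replace $Q_y$ by $P_{j+1}$. Except with probability $2^{-\lambda}$, the string $y$ is outside the image of $G$. The circuits are then equivalent, and the security of $\mathcal O$ applies.

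Each change is attacked by a circuit that runs the test, with $\Phi,t^*,j$ as advice. Its size is polynomial in $\lambda$ and in the running time of the test. Let $\eta$ bound the advantage of all circuits of this size against the three primitives. Summing over $j$, the test errs with probability at most

$$2^m\bigl(4\eta+2^{-\lambda}\bigr).\tag{6}$$

*Claim 1.* Suppose the algorithm is polynomial. By (5), the test takes time at most $(2^{\sqrt m}\lambda)^{c'}$ for a constant $c'$. Fix a rational $\varepsilon>0$ with $2c'\varepsilon<\varepsilon_0$, and put $\lambda=2^{\lceil\varepsilon m\rceil}$. For large $m$, the time is polynomial in $\lambda$ and at most $2^{\varepsilon_0m}$. Hence $\eta=\lambda^{-\omega(1)}$. Since $2^m\le\lambda^{1/\varepsilon}$, the bound (6) tends to zero. This contradicts the hypothesis.

*Claim 2.* Let $\delta$ be a common security exponent of the three primitives, and put $\lambda=(2m)^{\lceil1/\delta\rceil}$. For large $m$, (5) gives $\log L\le(c+1)\sqrt m$. The test therefore takes time $2^{\gamma(c+1)^2m+o(m)}$. If $\gamma$ is small enough, this is at most $2^{\varepsilon_0m}$, and the attacking circuits have size at most $2^{2m}\le2^{\lambda^\delta}$. Then $\eta\le2^{-2m}$, and (6) again tends to zero. This is the same contradiction. □

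## 11 Application: Sums Instead of Averages, and Supermodular Games

The values of a simple stochastic game satisfy equations in which each variable is a constant, or the minimum, maximum, or average of two variables. Replace the average by the truncated sum. This gives equations

$$x_i=\langle e_i(x)\rangle_{-1}^{1},\qquad e_i(x)\in\{\,c_i,\ \min(x_j,x_l),\ \max(x_j,x_l),\ x_j+x_l\,\},\tag{7}$$

where $j,l\ne i$ and the $c_i$ are dyadic rationals.

Associate with (7) a game in which player $i$ chooses $x_i\in[-1,1]$ and receives $-(x_i-e_i(x))^2$. The only term coupling $x_i$ with the other choices is $2x_ie_i(x)$, and $e_i$ is monotone. So the game is supermodular. The right-hand side of (7) is the unique best reply of player $i$, and the pure Nash equilibria are exactly the solutions of (7).

**Corollary 11.1** *Under their respective assumptions, both lower bounds of Theorem 10.1 hold for solving (7), and hence for finding a pure Nash equilibrium of these games, even when the solution is promised to be unique.*

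**Proof.** The proof of Theorem 10.1 uses the UGLCP only to solve a system. Take the truncated form of that system from the proof of Lemma 5.2. Write every guard with a minimum, a maximum, and two constants, and divide all variables and constants by $W$. The result has the form (7) and the same solutions up to scaling. □

## 12 Conclusions

Without discountedness, the sign pattern of D-matrices can express every monotone fixed point problem of logarithmic fan-in. Under the assumptions of Theorem 10.1, the bound on row sums in [20] is therefore a sharp boundary. Sums below 1 give a polynomial problem, while sums up to $1+2^{-k}$ give a problem that is quasipolynomial but not polynomial. Uniqueness of the solution does not help.

Our instances are uniquely solvable only for their own right-hand sides, so we obtain no lower bound for P-matrix GLCPs. Three questions remain open here. Does the Tarski problem of unrestricted fan-in reduce to the UGLCP? Does hardness persist with one off-diagonal entry per row, which corresponds to deterministic games with some discount factors above 1? Can the cryptographic assumptions be weakened?

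## References

[1] T. Abbot, D. Kane, and P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.

[2] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke. Approximating the values of concurrent stochastic games in polynomial time. arXiv:2612.28612, 2026.

[3] E. Batziou, J. Fearnley, A. Hollender, and R. Savani. No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977, 2026.

[4] S. J. Berkowitz. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto, 1982.

[5] N. Bitansky, O. Paneth, and A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. In *56th IEEE FOCS*, 2015.

[6] D. Boneh and B. Waters. Constrained pseudorandom functions and their applications. In *ASIACRYPT*, 2013.

[7] A. R. Choudhuri, P. Hubáček, C. Kamath, K. Pietrzak, A. Rosen, and G. N. Rothblum. Finding a Nash equilibrium is no easier than breaking Fiat–Shamir. In *51st ACM STOC*, 2019.

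[8] A. Condon. The complexity of stochastic games. *Information and Computation*, 96:203–224, 1992.

[9] R. W. Cottle and G. B. Dantzig. A generalization of the linear complementarity problem. *Journal of Combinatorial Theory*, 8:79–90, 1970.

[10] R. W. Cottle, J.-S. Pang, and R. E. Stone. *The Linear Complementarity Problem.* Academic Press, 1992.

[11] K. Etessami, C. Papadimitriou, A. Rubinstein, and M. Yannakakis. Tarski's theorem, supermodular games, and the complexity of equilibria. In *11th ITCS*, 2020.

[12] J. Fearnley, S. Gordon, R. Mehta, and R. Savani. Unique end of potential line. *Journal of Computer and System Sciences*, 114:1–35, 2020.

[13] O. Goldreich. *Foundations of Cryptography: Basic Tools.* Cambridge University Press, 2001.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62:367–375, 2001.

[15] A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. In *53rd ACM STOC*, 2021.

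[16] OpenAI. Preprint on strongly polynomial linear programming and the extremal prices method, 2026. Theorem numbering as quoted in [2].

[17] A. Rosenbloom. Monotone real circuits are more powerful than monotone Boolean circuits. *Information Processing Letters*, 61:161–164, 1997.

[18] A. Sahai and B. Waters. How to use indistinguishability obfuscation: deniable encryption, and more. In *46th ACM STOC*, 2014.

[19] A. Schrijver. *Theory of Linear and Integer Programming.* John Wiley and Sons, 1986.

[20] O. Svensson and S. Vorobyov. A subexponential algorithm for a subclass of P-matrix generalized linear complementarity problems. DIMACS Technical Report 2005-20, 2005.

[21] A. Tarski. A lattice-theoretical fixpoint theorem and its applications. *Pacific Journal of Mathematics*, 5:285–309, 1955.

[22] *Tarski Fixed Points in Quasipolynomial Time.* arXiv:2612.38252, 2026.
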